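\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Fmin}{\mathcal{F}_{\min}}
\newcommand{\ymin}{y_{\min}}

\title{On avoiding spurious fixed points in polynomial time in iterative maximum likelihood reconstruction for quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

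\begin{abstract}
\noindent
The maximum likelihood iteration of quantum tomography and its generalization, the Gradient Multiplication algorithm, have fixed points that do not solve the reconstruction problem. Oberender gave a criterion that recognizes them after the fact. We show that they can be avoided, with an explicit bound on the number of iterations, by changing only the step sizes. For every twice continuously differentiable convex functional, for the negative log-likelihood, and for every positive definite starting point, a deterministic step size rule makes the objective values converge to the global minimum. For the likelihood and for functionals with Lipschitz Hessian, the number of iterations is polynomial in the dimension and the inverse accuracy. Neither uniqueness nor a rank condition is required of the solution. The proof uses the determinant of the iterate, which increases along a sweep of Chebyshev step sizes near any spurious fixed point.
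\end{abstract}

\section{Introduction}\label{sec:introduction}
In quantum tomography a density matrix is estimated from observed frequencies, often by maximizing the likelihood. A widely used method for this is the \(R\rho R\) iteration \cite{Hradil:04,Lvovsky:04}, together with its version with a step size \cite{Rehacek:07}. It needs only matrix products and keeps all iterates positive semi-definite.

Oberender \cite{Oberender:25} showed that this iteration has spurious fixed points and extended it to general convex functionals under the name Gradient Multiplication algorithm. The main theorem of that paper, \cite[Theorem 3.5]{Oberender:25}, states that with exact line search the algorithm converges to a fixed point, and that this point is a solution exactly if a certain matrix \(Q\) is positive semi-definite. The theorem does not say whether this test will be passed, or after how many steps.

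We give a step size rule for which both questions can be answered. From every positive definite starting point, the objective values of the unchanged iteration converge to the global minimum. If the Hessian of the functional is Lipschitz continuous, then for \(N\times N\) matrices and the maximally mixed starting point,
\begin{align*}
    O\left(N^{11}\delta^{-9/2}\ln^{11}(2N/\delta)\right)
\end{align*}
iterations suffice to pass the test up to a tolerance \(\delta\), measured relative to the smoothness constant. All later iterates are optimal up to the same tolerance. A similar bound holds for the likelihood, although its gradient is in general unbounded. To our knowledge these are the first polynomial bounds for this iteration, under any step size rule, that hold for arbitrary measurements and data.

Compared with \cite{Oberender:25} we assume two derivatives instead of one, and a starting point of full rank. The second assumption cannot be dropped in general, because the iteration never increases the rank \cite[Corollary 3.6]{Oberender:25}.

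\subsection{Setting and notation}
Let \(\calD\subset\Herm(N)\) be the set of density matrices and \(\calD^{+}\) the subset of positive definite ones. Other values \(c\) of the trace, as in \cite{Oberender:25}, are covered by considering \(\calF(c\,\cdot)\). We write \(\|\cdot\|\) for operator norms and \(\|\cdot\|_F\) for the Frobenius norm. The space \(\mathbb{C}^{N\times N}\) is regarded as a real Euclidean space with \(\langle U,V\rangle=\operatorname{Re}\tr(U^*V)\). The problem is
\begin{align}\label{prob:general}
    \argmin_{\rho\in\calD}\calF(\rho),
\end{align}
where \(\calF:\calD\to(-\infty,\infty]\) is convex and lower semi-continuous. We assume that on \(\calD\cap\Omega\) it agrees with a twice continuously differentiable function on an open set \(\Omega\subset\Herm(N)\) containing \(\calD^{+}\). The minimal value is denoted by \(\Fmin\).

The matrix in the criterion of \cite{Oberender:25}, and the amount by which the criterion fails, are
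\begin{align*}
    Q(\rho):=\nabla\calF(\rho)-\tr(\nabla\calF(\rho)\rho)I,\qquad d(\rho):=-\lambda_{\min}(Q(\rho)).
\end{align*}
Since \(\tr(Q(\rho)\rho)=0\), we have \(d(\rho)\geq0\). Convexity gives \(\calF(\sigma)\geq\calF(\rho)+\tr(Q(\rho)\sigma)\) for all \(\sigma\in\calD\), and hence the well-known bound (see \cite{Glancy:12} for the likelihood)
\begin{align}\label{eq:gap}
    \calF(\rho)-\Fmin\leq d(\rho).
\end{align}

We write the Gradient Multiplication algorithm as
\begin{align}\label{al:iter}
    \rho_{k+1}=\frac{(I-\epsilon_kQ(\rho_k))\rho_k(I-\epsilon_kQ(\rho_k))}{\tr\big((I-\epsilon_kQ(\rho_k))\rho_k(I-\epsilon_kQ(\rho_k))\big)}.
\end{align}
On \(\calD\) the gradient is only determined up to multiples of \(I\), and using \(Q\) in place of \(\nabla\calF\) merely reparametrizes the step size. Indeed, with \(\lambda=\tr(\nabla\calF(\rho)\rho)\) the matrix \(I-\epsilon Q\) is a multiple of \(I-\frac{\epsilon}{1+\epsilon\lambda}\nabla\calF\), or of \(\nabla\calF\) itself if \(1+\epsilon\lambda=0\).

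We also use the factorized form of the iteration \cite{Shang:17,Oberender:25}. For \(X\in\mathbb{C}^{N\times N}\setminus\{0\}\) let
\begin{align*}
    \pi(X):=\frac{XX^*}{\|X\|_F^2},\qquad f(X):=\calF(\pi(X)),\qquad G(X):=\frac{Q(\pi(X))}{\|X\|_F^2},\qquad H(X):=\frac12\nabla^2f(X).
\end{align*}
Then \(\nabla f(X)=2G(X)X\), and replacing \(X\) by \((I-tG(X))X\) is one step of (\ref{al:iter}) for \(\pi(X)\) with step size \(t/\|X\|_F^2\). Finally we set
\begin{align*}
    J(\rho):=-\ln\det(N\rho).
\end{align*}
By the inequality between the arithmetic and geometric mean, \(J\geq0\) on \(\calD\), and \(J(I/N)=0\).

\subsection{The maximum likelihood iteration and previous results}
For non-zero positive semi-definite measurement operators \(A_j\) and observed frequencies \(y_j>0\) with \(\sum_jy_j=1\), the negative log-likelihood is
\begin{align}\label{eq:likelihood}
    \calF(\rho)=-\sum_jy_j\ln\tr(A_j\rho),\qquad\text{with }Q(\rho)=I-R(\rho),\quad R(\rho):=\sum_j\frac{y_jA_j}{\tr(A_j\rho)}.
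\end{align}
Outcomes that were not observed are left out. Here \(I-\epsilon Q=(1-\epsilon)I+\epsilon R\). So \(\epsilon=1\) is the original iteration, \(0<\epsilon<1\) is the diluted iteration of \cite{Rehacek:07}, and \(\epsilon>1\) is an over-relaxation. Our rule uses over-relaxed steps.

Convergence of the diluted iteration was studied in \cite{Rehacek:07,Goncalves:14}, without iteration bounds; see \cite{Oberender:25} for a discussion of these arguments. For linear objectives, Ru, Li, Gao and Jiang \cite{Ru:26} prove global convergence of the related Reimpell--Werner iteration, with asymptotic rates for each fixed problem. Zhang and Peyr\'e \cite{Zhang:26} obtain explicit global rates for factorized gradient descent on two-layer linear networks. There the loss depends only on an off-diagonal block of \(XX^*\), which leads to conserved quantities (the determinant among them) that are not available for (\ref{prob:general}). For other tomography algorithms much better rates than ours are known, for instance \(O(\ln N/k)\) for the method of Lin, Cheng and Li \cite{Lin:21}, which uses matrix logarithms and exponentials. Our subject is the iteration (\ref{al:iter}) itself.

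In the factorized form, spurious fixed points are saddle points of \(f\). On general functions, gradient descent with a fixed step size can need exponential time to pass saddle points \cite{Du:17}, and the usual remedy is to add noise \cite{Jin:17}. We use neither noise nor a random starting point.

Our main tool is classical. Chebyshev step sizes go back to Young \cite{Young:53} and their stable ordering to Lebedev and Finogenov \cite{Lebedev:71}. We use the reversed ordering analyzed by Agarwal, Goel and Zhang \cite{Agarwal:21}. That such step sizes act almost equally on all eigenvalues in an interval is the equalization property emphasized by Altschuler and Parrilo \cite{Altschuler:24}. Restarting when the iterates leave a small ball is an idea of Li and Lin \cite{Li:23}. The closest works in technique are those of Liu, Zeng and Zhang \cite{Liu:26}, who use clipped Chebyshev schedules on non-convex functions, and of He and Jiang \cite{He:26}. Their step size rules find points with small gradient quickly, but a spurious fixed point is such a point. The new ingredient here is the estimate for \(J\) in Lemma \ref{lem:det}, which yields global optimality.

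\section{An example for the failure of exact line search}\label{sec:example}
With the step size rule of \cite[Theorem 3.5]{Oberender:25}, even the maximally mixed state can lead to a spurious fixed point. Let \(N=3\) and consider the convex quadratic functional
\begin{align*}
    \calF(\rho)=7\rho_{2,2}^2+\rho_{3,3}^2-2\rho_{2,2}+2\rho_{3,3}.
\end{align*}
Its minimal value \(-\frac17\) is attained at \(\diag(\frac67,\frac17,0)\). For \(\rho_0=I/3\) we get \(Q(\rho_0)=\frac89\diag(-2,1,1)\). Every step therefore leads to a matrix \(\diag(1-2t,t,t)\), where \(\calF\) has the value \(8t^2\). The best choice is \(t=0\), which is reached for \(\epsilon=\frac98\). So exact line search gives
\begin{align*}
    \rho_1=\diag(1,0,0),\qquad Q(\rho_1)=\diag(0,-2,2).
\end{align*}
This is a fixed point, and it is not a solution.

Bounding the step size prevents an exact loss of rank, but it gives no obvious control of how close to singular the iterates become. A short step changes \(J\) by \(2\epsilon\tr Q+O(\epsilon^2)\), and the positive eigenvalues of \(Q\) can outweigh the negative ones. We will instead use products of \(n\) steps. In such a product a positive eigenvalue of \(Q\) raises \(J\) by only \(O(\ln n)\), whereas an eigenvalue \(-\delta\) lowers it by an amount of order \(n\sqrt\delta\).

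\section{A step size rule for the Gradient Multiplication algorithm}\label{sec:algorithm}
The following condition collects what we need from \(\calF\). In Section \ref{sec:applications} we verify it for all functionals that are twice continuously differentiable near \(\calD\), and for the likelihood.

\begin{definition}\label{def:admissible}
    Let \(K>0\) and let \(h:(0,1]\to(0,\frac12]\) be non-decreasing. We call \(\calF\) \emph{admissible} with parameters \(K,h\) if the following holds for all \(\theta\in(0,1]\) and all invertible \(X_0\) with \(\|X_0\|_F=1\). With \(L:=K+d(X_0X_0^*)\), every \(X\) with \(\|X-X_0\|_F\leq h(\theta)\sqrt{K/L}\) satisfies \(\pi(X)\in\Omega\), and
    \begin{align*}
        \|G(X_0)\|,\ \|H(X_0)\|\leq L,\qquad\|G(X)-G(X_0)\|,\ \|H(X)-H(X_0)\|\leq\theta L.
    \end{align*}
\end{definition}

\subsection{Chebyshev step sizes}
Let \(\calT_k\) be the Chebyshev polynomial of the first kind of degree \(k\). We use the standard facts
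\begin{align*}
    \calT_{2k}=2\calT_k^2-1,\qquad|\calT_k'|\leq k^2=\calT_k'(1)\text{ on }[-1,1],\qquad\calT_k(1+2v^2)=\cosh(2k\arsinh v).
\end{align*}
For \(\xi\in(-1,1)\) and \(k\) a power of two, define lists by
\begin{align*}
    Z_1(\xi):=(\xi),\qquad Z_{2k}(\xi):=(Z_k(-u),Z_k(u))\quad\text{with }u:=\sqrt{(1+\xi)/2}.
\end{align*}
Because \(\calT_{2k}-\xi=2(\calT_k+u)(\calT_k-u)\), the list \(Z_k(\xi)\) consists of the \(k\) roots of \(\calT_k-\xi\). They all lie in \((-1,1)\).

Now fix a power of two \(n\geq2\) and put \(a:=n^{-2}\) and \(x(q):=1+2a-2q\). To a root \(z\) we assign the step
\begin{align*}
    \eta:=\frac{2}{x(0)-z}\in\left(\tfrac12,n^2\right),\qquad\text{so that}\quad1-\eta q=\frac{x(q)-z}{x(0)-z}.
\end{align*}
The product of these factors over the list \(Z_k(\xi)\) is
\begin{align}\label{eq:block}
    \frac{\calT_k(x(q))-\xi}{\calT_k(x(0))-\xi}.
\end{align}
For any list of positive steps \(\eta_1,\eta_2,\dots\) we define \(p_{i,j}(q):=\prod_{l=i+1}^{j}(1-\eta_lq)\), \(p_j:=p_{0,j}\) and
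\begin{align*}
    s_j(q):=\frac{1-p_j(q)}{q}=\sum_{i=1}^j\eta_ip_{i,j}(q)=\sum_{i=1}^j\eta_ip_{i-1}(q),
\end{align*}
where both sums telescope. We write \(\|p\|_\infty\) for the maximum of \(|p|\) on \([0,1]\). The first lemma contains stability estimates of the type found in \cite{Lebedev:71,Agarwal:21}. We prove them because we need \(\xi\neq0\) and negative \(q\).

\begin{lemma}\label{lem:upper}
    Let \(\xi\in(-1,0)\), let \(\eta_1,\dots,\eta_n\) be the steps of \(Z_n(\xi)\) and let \(1\leq j\leq n\). Then
    \begin{enumerate}[label=(\roman*)]
        \item \(\|p_j\|_\infty\leq1\),
        \item \(0\leq s_j(q)\leq2n^2(1+p_j(q))\) for all \(q\in[-1,1]\),
        \item \(\sum_{i=1}^j\eta_i\|p_{i,j}\|_\infty\leq2n^3\).
    \end{enumerate}
    This remains true if the last step \(\eta_j\) is replaced by a smaller positive number.
\end{lemma}
\begin{proof}
    For \(q\in[0,a]\) all factors \(1-\eta q\) lie in \((0,1]\). For \(q\in[a,1]\) we have \(|x(q)|\leq1=x(a)\). So on \([a,1]\) the modulus of a polynomial (\ref{eq:block}) with negative parameter is bounded by its value at \(a\). By induction on \(k\), every proper initial segment of a list \(Z_k(\xi')\), \(\xi'\in(-1,1)\), is a concatenation of lists with negative parameters. Its polynomial therefore has the same property, and has norm at most one. As \(\xi<0\), this also applies to the full list \(Z_n(\xi)\). We obtain (i) and
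    \begin{align*}
        |p_i(q)|\leq p_i(a)\qquad\text{for }q\in[a,1],\ 0\leq i\leq n.
    \end{align*}

    For (ii) let first \(q\in[a,1]\). Then \(s_j(q)\geq0\) by (i), and
    \begin{align*}
        as_j(q)\leq a\sum_{i=1}^j\eta_ip_{i-1}(a)=1-p_j(a)\leq1+p_j(q).
    \end{align*}
    For \(q\leq a\) the numbers \(p_i(q)\) are positive and monotone in \(i\), so \(0<p_{i-1}(q)\leq1+p_j(q)\) for \(i\leq j\). The claim then follows from
    \begin{align}\label{eq:sum}
        \sum_{i=1}^n\eta_i\leq\sum_{i=1}^n\frac{2}{1-z_i}=\frac{2\calT_n'(1)}{1-\xi}\leq2n^2,
    \end{align}
    where \(z_1,\dots,z_n\) are the entries of \(Z_n(\xi)\).

    For (iii) let \(S_k(\xi')\) be the maximum over \(j\leq k\) of the sum in (iii), formed with the steps of \(Z_k(\xi')\). We show \(S_k(\xi')\leq2k^3/(1-\xi')\) for all \(\xi'\in(-1,1)\). For \(k=1\) this is clear. Let \(u=\sqrt{(1+\xi')/2}\). The polynomial of any initial segment of \(Z_k(u)\) has norm at most \(\frac{1+u}{1-u}\). For proper segments we have seen this above, and for the full list it follows from (\ref{eq:block}). Splitting the sum into the two halves of \(Z_{2k}(\xi')\) and using \(1-\xi'=2(1-u^2)\), we get
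    \begin{align*}
        S_{2k}(\xi')\leq\frac{1+u}{1-u}S_k(-u)+S_k(u)\leq\frac{4k^3}{1-u}=\frac{8(1+u)k^3}{1-\xi'}\leq\frac{2(2k)^3}{1-\xi'}.
    \end{align*}

    Finally, replacing \(\eta_j\) by \(t\eta_j\) with \(t\in(0,1)\) replaces \(p_{i,j}\) by \((1-t)p_{i,j-1}+tp_{i,j}\) for \(i<j\), and \(s_j\) by \((1-t)s_{j-1}+ts_j\). All three statements hold trivially for \(j=0\) and are preserved under these convex combinations.
\end{proof}

To control the determinant we need bounds in the opposite direction.

\begin{lemma}\label{lem:lower}
    Let \(\xi\) and \(\eta_1,\dots,\eta_n\) be as in Lemma \ref{lem:upper}, and let \(q\in[-1,1]\) satisfy \(|\calT_n(x(q))-\xi|\geq1/n\). Then for all \(j\)
    \begin{align*}
        |\eta_j^{-1}-q|\geq\frac{1}{2n^3}\qquad\text{and}\qquad|p_j(q)|\geq\frac{1}{20n^4}.
    \end{align*}
    If moreover \(q\leq-\delta/2\) for some \(\delta\in(0,1]\), then \(p_n(q)\geq e^{n\sqrt\delta}/10\).
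\end{lemma}
\begin{proof}
    We have \(|\eta_j^{-1}-q|=|x(q)-z_j|/2\). If \(|x(q)|\leq1\), then \(|x(q)-z_j|\geq n^{-3}\) because \(|\calT_n'|\leq n^2\). Otherwise \(x(q)>1\), and \(1-z_j\geq n^{-2}\) by (\ref{eq:sum}). This proves the first inequality.

    The second one is trivial for \(j=0\) or \(q<0\). For \(q\in[0,1]\) we use \(\calT_n(x(0))-\xi\leq\cosh(2)+1<5\), which gives \(|p_n(q)|\geq1/(5n)\). Lemma \ref{lem:upper}(iii) and \(\eta_j>\frac12\) give \(\|p_{j,n}\|_\infty\leq4n^3\). Now the claim follows from \(p_n=p_jp_{j,n}\).

    If \(q\leq-\delta/2\), then \(x(q)\geq1+\delta\). Since \(\arsinh v\geq v/\sqrt2\) on \([0,1]\),
    \begin{align*}
        p_n(q)\geq\frac15\calT_n(1+\delta)\geq\frac1{10}\exp\left(2n\arsinh\sqrt{\delta/2}\right)\geq\frac{1}{10}e^{n\sqrt\delta}.&\qedhere
    \end{align*}
\end{proof}

\subsection{The step size rule}\label{sec:rule}
Let \(\calF\) be admissible with parameters \(K,h\). For powers of two \(n\geq2\) we define
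\begin{align*}
    \Lambda_n:=12N\ln n,\qquad\delta_n:=\left(\frac{2\Lambda_n}{n}\right)^2,\qquad\theta_n:=\frac{1}{300n^4},\qquad\Delta_n:=\frac{Kh(\theta_n)^2}{20n^2}.
\end{align*}
Let \(n_0\) be the smallest such \(n\) with \(\delta_n\leq1\). We call \(n_0,2n_0,4n_0,\dots\) the \emph{levels}. Every level satisfies \(n\geq128\), \(n>6N+1\) and \(\delta_n/4\leq\delta_{2n}\leq\delta_n\). Moreover \(\delta_{n_0}>\frac14\).

A \emph{round} at level \(n\) starts from some \(\rho\in\calD^{+}\). Choose \(X_0\) with \(X_0X_0^*=\rho\) and put
\begin{align*}
    L:=K+d(\rho),\qquad r:=h(\theta_n)\sqrt{K/L},\qquad g:=Q(\rho)X_0/L.
\end{align*}
Note that \(r\leq\frac12\) and \(aLr^2=20\Delta_n\). There are two kinds of rounds.
\begin{description}
    \item[Short step.] If \(\|g\|_F\geq r/n\), do one step of (\ref{al:iter}) with \(\epsilon=r/(2nL\|g\|_F)\). Any \(\epsilon\in[0,\frac1{2L}]\) that gives at least the same decrease of \(\calF\) may be used instead, for example the result of an exact line search on this interval.
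    \item[Sweep.] If \(\|g\|_F<r/n\), compute the eigenvalues \(q_1\leq\dots\leq q_N\) of \(Q(\rho)/L\). Choose \(\xi\in(-1,0)\) with \(|\calT_n(x(q_i))-\xi|\geq1/n\) for all \(i\). With the steps \(\eta_j\) of \(Z_n(\xi)\) iterate
    \begin{align}\label{al:sweep}
        X_j=\left(I-\frac{\eta_j}{L}G(X_{j-1})\right)X_{j-1},\qquad j=1,\dots,n.
    \end{align}
    As soon as \(\|X_j-X_0\|_F\geq r/2\), the sweep ends and is called \emph{interrupted}. If this last step would give \(\|X_j-X_0\|_F>r\), then \(\eta_j\) is reduced so that \(r/2\leq\|X_j-X_0\|_F\leq r\) and all eigenvalues of \(I-\eta_jG(X_{j-1})/L\) have modulus at least \(1/n\). A sweep that is not interrupted is called \emph{complete}. The iterates of the round are the matrices \(\pi(X_j)\).
\end{description}
Both choices in a sweep are possible. The excluded values of \(\xi\) have measure at most \(2N/n<1\). For the reduced step, let \(\eta^*\) be the step that gives \(\|X_j-X_0\|_F=r\). This step moves \(X_{j-1}\) by at most \(3r/2\), so every \(\eta\in[\frac23\eta^*,\eta^*]\) satisfies the distance condition. An eigenvalue \(q\) of \(G(X_{j-1})/L\) excludes the \(\eta\) with \(|1-\eta q|<1/n\). If there are such \(\eta\) in our interval, then \(0<1/q<\eta^*n/(n-1)\), so they form a set of measure less than \(2\eta^*/(n-1)\). The \(N\) eigenvalues together exclude less than \(\eta^*/3\).

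The complete rule is the following.
\begin{quote}
    Start at level \(n=n_0\). As long as the current iterate satisfies \(d(\rho)>K\delta_n\), perform rounds at level \(n\). Then double \(n\) and repeat. If \(d(\rho)=0\), keep the iterate fixed from then on.
\end{quote}
All steps are steps of (\ref{al:iter}) with non-negative step size, and no step is discarded. Besides gradient evaluations and matrix products, a round needs at most two eigenvalue computations.

\subsection{Convergence properties}
We first show that a round cannot increase \(\calF\) by much, and that it decreases \(\calF\) unless it is a complete sweep.

\begin{lemma}\label{lem:descent}
    Consider a round at level \(n\) from \(\rho\) to \(\rho'\). All its iterates \(\sigma\) satisfy \(\calF(\sigma)\leq\calF(\rho)+\Delta_n\). If the round is a short step or an interrupted sweep, then \(\calF(\rho')\leq\calF(\rho)-2\Delta_n\).
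\end{lemma}
\begin{proof}
    Write \(\theta=\theta_n\) and \(\hat H=H(X_0)/L\). This is a self-adjoint operator on the real space \(\mathbb{C}^{N\times N}\) with spectrum in \([-1,1]\). For \(\|V\|_F\leq r\), admissibility and Taylor's theorem give
    \begin{align}
        G(X_0+V)(X_0+V)/L&=g+\hat HV+e(V),&&\|e(V)\|_F\leq\theta r,\label{eq:taylor1}\\
        (f(X_0+V)-f(X_0))/L&\leq m(V)+\theta\|V\|_F^2,&&m(V):=2\langle g,V\rangle+\langle V,\hat HV\rangle.\label{eq:taylor2}
    \end{align}
    In a short step, \(V=-rg/(2n\|g\|_F)\) and the right-hand side of (\ref{eq:taylor2}) is at most \(-ar^2+(1+\theta)ar^2/4\leq-ar^2/2\). So \(\calF\) decreases by at least \(10\Delta_n\).

    Now consider step \(j\) of a sweep, reduced or not. Let \(V=X_j-X_0\), \(p=p_j\), \(s=s_j\) and \(e_i=e(X_{i-1}-X_0)\). Inserting (\ref{eq:taylor1}) into (\ref{al:sweep}) and solving the linear recursion gives
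    \begin{align*}
        V=-\sum_{i=1}^j\eta_ip_{i,j}(\hat H)(g+e_i).
    \end{align*}
    Let \(P_-\) and \(P_+\) be the spectral projections of \(\hat H\) for \([-1,0)\) and \([0,1]\). For \(q<0\) the numbers \(w_i(q):=\eta_ip_{i,j}(q)/s(q)\) are positive and sum to one. We can therefore write \(V=U+W\) with
    \begin{align*}
        U:=-s(\hat H)(g+b),\qquad b:=\sum_{i=1}^jw_i(\hat H)P_-e_i,\qquad W:=-\sum_{i=1}^j\eta_ip_{i,j}(\hat H)P_+e_i.
    \end{align*}
    Here \(\|b\|_F\leq n\theta r\), and \(\|W\|_F\leq2n^3\theta r=r/(150n)\) by Lemma \ref{lem:upper}(iii). So errors in the directions of negative curvature, which may grow exponentially, are treated as a small change of \(g\).

    Since \(2s-qs^2=s(1+p)\), Lemma \ref{lem:upper}(ii) gives
    \begin{align*}
        2\langle g+b,U\rangle+\langle U,\hat HU\rangle=-\big\langle g+b,\big(s(1+p)\big)(\hat H)(g+b)\big\rangle\leq-\frac a2\|U\|_F^2.
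    \end{align*}
    The matrix \(b\) lies in the range of \(P_-\) and \(W\) in that of \(P_+\). Hence \(\langle b,U\rangle=\langle b,V\rangle\) and \(\langle g+\hat HU,W\rangle=\langle p(\hat H)P_+g,W\rangle\). With Lemma \ref{lem:upper}(i), \(\|V\|_F\leq r\) and \(\|g\|_F<r/n\) we obtain
    \begin{align*}
        m(V)+\theta r^2&=m(U)+2\langle g+\hat HU,W\rangle+\langle W,\hat HW\rangle+\theta r^2\\
        &\leq-\frac a2\|U\|_F^2+2\|b\|_Fr+2\|g\|_F\|W\|_F+\|W\|_F^2+\theta r^2\\
        &\leq-\frac a2\|U\|_F^2+ar^2\left(\frac{1}{150n}+\frac1{75}+\frac{1}{150^2}+\frac{1}{300n^2}\right)
        \leq-\frac a2\|U\|_F^2+\frac{ar^2}{50}.
    \end{align*}
    By (\ref{eq:taylor2}) and \(aLr^2=20\Delta_n\), this proves the first claim. At the end of an interrupted sweep \(\|U\|_F\geq r/2-\|W\|_F\geq0.49r\). Then the last expression is at most \(-ar^2/10\), which proves the second claim.
\end{proof}

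The next lemma shows that a complete sweep makes progress of a different kind. The matrices \(G(X_j)\) need not commute, but for the determinant only their eigenvalues matter.

\begin{lemma}\label{lem:det}
    Consider a round at level \(n\) from \(\rho\) to \(\rho'\). All its iterates are positive definite, and \(J(\rho')\leq J(\rho)+\Lambda_n\). If the round is a complete sweep and \(d(\rho)>K\delta_n\), then \(J(\rho')\leq J(\rho)-3\Lambda_n\).
\end{lemma}
\begin{proof}
    In a short step the eigenvalues of \(I-\epsilon Q(\rho)\) lie in \([\frac12,\frac32]\). So \(J\) increases by at most \(N\ln9\leq\Lambda_n\).

    Consider a sweep that ends with step \(j\), and let \(q_{i,l}\) be the \(i\)-th smallest eigenvalue of \(G(X_{l-1})/L\). By the multiplicativity of the determinant,
    \begin{align}\label{eq:det}
        J(\rho')-J(\rho)=-2\sum_{i=1}^N\ln\gamma_i,\qquad\gamma_i:=\frac{1}{\|X_j\|_F}\prod_{l=1}^j|1-\eta_lq_{i,l}|.
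    \end{align}
    Admissibility and Weyl's inequality give \(|q_{i,l}-q_i|\leq\theta_n\). For every step that was not reduced, the first inequality of Lemma \ref{lem:lower} then yields
    \begin{align*}
        |1-\eta_lq_{i,l}|\geq(1-2n^3\theta_n)|1-\eta_lq_i|.
    \end{align*}
    We have \((1-2n^3\theta_n)^n\geq\frac12\) and \(\|X_j\|_F\leq\frac32\), and a reduced step contributes a factor of at least \(1/n\). So the second inequality of Lemma \ref{lem:lower} gives
    \begin{align*}
        \gamma_i\geq\frac23\cdot\frac12\cdot\frac1n\cdot\frac{1}{20n^4}\geq n^{-6}.
    \end{align*}
    In particular all factors in (\ref{al:sweep}) are invertible, and (\ref{eq:det}) is at most \(12N\ln n=\Lambda_n\).

    If \(d(\rho)>K\delta_n\), then \(q_1=-d(\rho)/(K+d(\rho))\leq-\delta_n/2\). For a complete sweep the last part of Lemma \ref{lem:lower} and \(n\sqrt{\delta_n}=2\Lambda_n\) give \(\gamma_1\geq e^{2\Lambda_n}/30\geq e^{2\Lambda_n}n^{-6}\). This lowers the bound for (\ref{eq:det}) by \(4\Lambda_n\).
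\end{proof}

Together the two lemmas show that every round at level \(n\) that starts with \(d(\rho)>K\delta_n\) satisfies
\begin{align}\label{eq:potential}
    \calF(\rho')+\mu_nJ(\rho')\leq\calF(\rho)+\mu_nJ(\rho)-\Delta_n,\qquad\mu_n:=\frac{\Delta_n}{\Lambda_n}.
\end{align}
Indeed, \(\calF+\mu_nJ\) changes by at most \(\Delta_n-3\Delta_n\) in a complete sweep, and by at most \(-2\Delta_n+\Delta_n\) in any other round. We can now prove the main result.

\begin{theorem}\label{the:main}
    Let \(\calF\) be admissible with parameters \(K,h\) and let \(\rho_0\in\calD^{+}\). If the step sizes in (\ref{al:iter}) are chosen by the rule of Section \ref{sec:rule}, then the following holds.
    \begin{enumerate}[label=(\alph*)]
        \item \(\calF(\rho_k)\to\Fmin\). Every accumulation point of \((\rho_k)\) is a solution to problem (\ref{prob:general}). If the solution is unique, then \(\rho_k\) converges to it.
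        \item Assume that \(h(\theta)=\theta/\kappa\) for some \(\kappa\geq2\). For \(\delta\in(0,1]\) let
        \begin{align*}
            k_\delta:=C\kappa^2B^2\,\frac{N^{11}\ln^{11}(2N/\delta)}{\delta^{9/2}},\qquad B:=1+\frac{\calF(\rho_0)-\Fmin}{K}+J(\rho_0),
        \end{align*}
        where \(C\) is a sufficiently large absolute constant. Then \(Q(\rho_k)+K\delta I\) is positive semi-definite for some \(k\leq k_\delta\), and
        \begin{align*}
            \calF(\rho_k)-\Fmin\leq K\delta\qquad\text{for all }k\geq k_\delta.
        \end{align*}
    \end{enumerate}
\end{theorem}
\begin{proof}
    Let \(\sigma_n\) be the iterate with which level \(n\) begins, and let \(E_n:=\calF(\sigma_n)-\Fmin+\mu_nJ(\sigma_n)\). The functional \(\calF-\Fmin+\mu_nJ\) is non-negative. So by (\ref{eq:potential}), level \(n\) ends after at most \(E_n/\Delta_n\) rounds, that is, after at most \(nE_n/\Delta_n\) steps. By (\ref{eq:potential}) and Lemma \ref{lem:descent}, all iterates of this level satisfy
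    \begin{align}\label{eq:level}
        \calF(\rho_k)-\Fmin\leq E_n+\Delta_n.
    \end{align}
    At the end of the level we have \(\mu_nJ(\sigma_{2n})\leq E_n\) and \(d(\sigma_{2n})\leq K\delta_n\). With (\ref{eq:gap}) this gives
    \begin{align}\label{eq:recursion}
        E_{2n}\leq K\delta_n+\frac{\mu_{2n}}{\mu_n}E_n.
    \end{align}
    As \(h\) is non-decreasing, \(\mu_{2n}\leq\mu_n/4\). Since \(\delta_n\to0\), it follows that \(E_n\to0\), and (\ref{eq:level}) shows \(\calF(\rho_k)\to\Fmin\). The rest of (a) follows from the lower semi-continuity of \(\calF\) and the compactness of \(\calD\).

    For (b) we write \(\lesssim\) for inequalities up to absolute constants. Now \(\Delta_n=K/(20\cdot300^2\kappa^2n^{10})\) and \(\mu_{2n}\leq2^{-10}\mu_n\). We have \(E_{n_0}\leq KB\) and \(\delta_n\leq4\delta_{2n}\), so induction with (\ref{eq:recursion}) gives
    \begin{align}\label{eq:En}
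        E_n\leq5K\delta_n+KB(n_0/n)^{10}.
    \end{align}
    Let \(n_1\) be the first level with \(\delta_{n_1}\leq\delta/12\), and \(n_2\) the first level with \(n_2\geq B^{1/10}n_1\). Then \(n_1\lesssim N\delta^{-1/2}\ln(2N/\delta)\) and
    \begin{align}\label{eq:ratio}
        (n_0/n_1)^{10}\leq(n_0/n_1)^2\leq\delta_{n_1}/\delta_{n_0}\leq\delta/3.
    \end{align}
    For \(n\geq n_2\), the bounds (\ref{eq:En}), (\ref{eq:ratio}) and \(\Delta_n\leq K\delta_n\) give \(E_n+\Delta_n\leq K\delta/2+K\delta/3\). So by (\ref{eq:level}) all iterates from level \(n_2\) on have the claimed accuracy. The iterate at the end of level \(n_1\) satisfies \(d\leq K\delta\). It remains to count the steps up to the end of level \(n_2\). Summing over the levels and using \(n_2\leq2B^{1/10}n_1\) and (\ref{eq:ratio}), their number is at most
    \begin{align*}
        \sum_{n\leq n_2}\frac{nE_n}{\Delta_n}\lesssim\kappa^2\sum_{n\leq n_2}\left(n^{11}\delta_n+Bn_0^{10}n\right)\lesssim\kappa^2\left(n_2^{11}\delta_{n_2}+Bn_0^{10}n_2\right)\lesssim\kappa^2B^{11/10}n_1^{11}\delta.
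    \end{align*}
    This is at most \(k_\delta\) if \(C\) is large enough.
\end{proof}

The rule of Section \ref{sec:rule} uses \(K\) and \(h\), whereas exact line search needs no constants. The same lemmas give a counterpart of \cite[Theorem 3.5]{Oberender:25} that shares this feature. It suffices to optimize several step sizes jointly and to include the determinant in the line search.

\begin{corollary}\label{cor:block}
    Let \(\calF\) be admissible and \(\sigma_0\in\calD^{+}\). For \(m\geq1\) let \(\sigma_m\) be obtained from \(\sigma_{m-1}\) by \(m\) steps of (\ref{al:iter}), with step sizes that minimize \(\calF(\sigma_m)+J(\sigma_m)/m\) up to an error of at most \(m^{-2}\). Then \(\calF(\sigma_m)\to\Fmin\).
\end{corollary}
\begin{proof}
    Let \(E^{(m)}:=\calF(\sigma_m)-\Fmin+J(\sigma_m)/m\geq0\). Comparing with vanishing step sizes gives
    \begin{align*}
        E^{(m+1)}\leq E^{(m)}-\frac{J(\sigma_m)}{m(m+1)}+\frac1{(m+1)^2},
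    \end{align*}
    so \(E^{(m)}\) converges. Fix a level \(n\) and let \(m+1\geq\max\{n,1/\mu_n\}\). If \(d(\sigma_m)\leq K\delta_n\), then \(J(\sigma_m)/m\geq E^{(m)}-K\delta_n\) by (\ref{eq:gap}). Otherwise we compare with one round at level \(n\), padded with vanishing step sizes. Admissibility is preserved if \(h\) is multiplied by a constant in \((0,1]\), and we choose this constant such that \(\mu_n\) becomes \(1/(m+1)\). By (\ref{eq:potential}) this round lowers \(\calF+J/(m+1)\) by at least \(\Lambda_n/(m+1)\). In both cases
    \begin{align*}
        E^{(m+1)}\leq E^{(m)}-\frac{\min\{\Lambda_n,E^{(m)}-K\delta_n\}}{m+1}+\frac1{(m+1)^2}.
    \end{align*}
    The harmonic series diverges, so the limit of \(E^{(m)}\) is at most \(K\delta_n\). Since \(n\) was arbitrary, the limit is zero.
\end{proof}

\section{Application to least squares and maximum likelihood}\label{sec:applications}
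It remains to verify Definition \ref{def:admissible}. The first lemma covers least squares functionals, with or without smooth convex penalty terms.

\begin{lemma}\label{lem:smooth}
    If \(\calF\) is twice continuously differentiable on a neighborhood of \(\calD\), then it is admissible. Suppose in addition that on \(\calD\) the gradient, the Hessian and the Lipschitz constant of the Hessian are bounded by \(K_0>0\) with respect to the Frobenius norm. Then one can take \(h(\theta)=\theta/2\) and \(K=C_0K_0\) with an absolute constant \(C_0\).
\end{lemma}
\begin{proof}
    All balls in Definition \ref{def:admissible} lie in the compact shell \(\frac12\leq\|X\|_F\leq\frac32\), where \(G\) and \(H\) are bounded and uniformly continuous. Let \(K>0\) bound their norms, and choose a non-decreasing \(h\) such that they vary by at most \(\theta K\) over distances up to \(h(\theta)\). Since \(L\geq K\), this proves the first claim.

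    Because \(\|XY^*\|_F\leq\|X\|_F\|Y\|_F\), the derivatives of \(\pi\) up to order three are bounded on the shell by constants independent of \(N\). By the chain rule, the norms of \(G\) and \(H\) and their Lipschitz constants on each of the balls are at most \(C_0K_0\). This proves the second claim.
\end{proof}

For \(\rho_0=I/N\) we then have \(B\leq2\) by (\ref{eq:gap}), and Theorem \ref{the:main} gives the bound stated in the introduction.

For the likelihood the derivatives can be large, but they are controlled by \(d(\rho)\). This is why \(L\) was allowed to depend on the iterate.

\begin{lemma}\label{lem:likelihood}
    The negative log-likelihood (\ref{eq:likelihood}) is admissible with \(K=2\) and \(h(\theta)=\theta\sqrt{\ymin}/15\), where \(\ymin:=\min_jy_j\).
\end{lemma}
\begin{proof}
    Let \(\Omega\) be the set where all \(\tr(A_j\rho)\) are positive. Let \(\rho=X_0X_0^*\) and \(R=R(\rho)\). Then \(d(\rho)=\|R\|-1\) and \(L=\|R\|+1\). With \(\psi(Y):=\ln\|Y\|_F^2\) we have
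    \begin{align*}
        f(X)=\psi(X)-\sum_jy_j\psi(A_j^{1/2}X),\qquad G(X)=\frac{I}{\|X\|_F^2}-\sum_j\frac{y_jA_j}{\|A_j^{1/2}X\|_F^2}.
    \end{align*}
    Moreover \(\frac12\nabla^2\psi(Y)=\|Y\|_F^{-2}(\mathrm{Id}-2\Pi_Y)\), where \(\Pi_Y\) is the orthogonal projection onto the real line through \(Y\). This operator has norm \(\|Y\|_F^{-2}\). Therefore
    \begin{align*}
        |\langle W,H(X_0)W\rangle|\leq\|W\|_F^2+\tr(W^*RW)\leq L\|W\|_F^2
    \end{align*}
    for all \(W\), and clearly \(\|G(X_0)\|\leq L\).

    Now let \(\|X-X_0\|_F\leq h(\theta)\sqrt{2/L}\) and \(t:=\theta/10\). From \(y_j\|A_j\|/\tr(A_j\rho)\leq\|R\|\leq L\) we get
    \begin{align*}
        \frac{\|A_j^{1/2}(X-X_0)\|_F}{\|A_j^{1/2}X_0\|_F}\leq\sqrt{\frac{L}{\ymin}}\,\|X-X_0\|_F\leq\frac{\sqrt2\,\theta}{15}\leq t.
    \end{align*}
    In particular \(\pi(X)\in\Omega\). We also have \(\|X-X_0\|_F\leq t\). Whenever \(\|Y-Y_0\|_F\leq t\|Y_0\|_F\) with \(t\leq\frac1{10}\), we have
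    \begin{align*}
        \left|\|Y\|_F^{-2}-\|Y_0\|_F^{-2}\right|\leq3t\|Y_0\|_F^{-2}\qquad\text{and}\qquad\|\Pi_Y-\Pi_{Y_0}\|\leq t.
    \end{align*}
    So \(\frac12\nabla^2\psi\) changes by at most \(5t\|Y_0\|_F^{-2}\). Applying this to each term, we see that \(G(X)-G(X_0)\) lies between \(-3t(I+R)\) and \(3t(I+R)\), and that
    \begin{align*}
        |\langle W,(H(X)-H(X_0))W\rangle|\leq5t\left(\|W\|_F^2+\tr(W^*RW)\right).
    \end{align*}
    Both differences therefore have norm at most \(5tL\leq\theta L\).
\end{proof}

\begin{corollary}\label{cor:likelihood}
    For arbitrary measurement operators and data, the maximum likelihood iteration with \(\rho_0=I/N\) and the step sizes of Section \ref{sec:rule} satisfies \(\calF(\rho_k)-\Fmin\leq\delta\) for all \(\delta\in(0,1]\) and all
    \begin{align*}
        k\geq C\,\frac{N^{11}\ln^{13}(2N/\delta)}{\ymin\,\delta^{9/2}},
    \end{align*}
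    where \(C\) is an absolute constant.
\end{corollary}
\begin{proof}
    Every \(\sigma\in\calD\) satisfies \(\tr(A_j\sigma)\leq N\tr(A_j\rho_0)\). Hence \(\calF(\rho_0)-\Fmin\leq\ln N\) and \(B\leq1+\frac12\ln N\). Now apply Theorem \ref{the:main}(b) with \(\delta/2\), \(K=2\) and \(\kappa^2=225/\ymin\).
\end{proof}

If the frequencies come from \(S\) measured copies of the state, then \(1/\ymin\leq S\). So the bound is polynomial in \(N\), \(S\) and \(1/\delta\). It does not depend on the conditioning of the measurement or on the eigenvalues of the solution.

\section{Conclusions}\label{sec:conclusions}
We showed that a suitable choice of step sizes keeps the Gradient Multiplication algorithm, started at any positive definite matrix, from converging to a spurious fixed point. For the likelihood and for functionals with Lipschitz Hessian, the optimality criterion of \cite{Oberender:25} is met up to any tolerance after polynomially many iterations. Each round either decreases the objective or increases the determinant, and a weighted sum of the two effects bounds the number of rounds.

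The result is a worst-case guarantee, and we have not tested the rule numerically. The exponents are large, and sharper stability estimates such as those in \cite{Liu:26,He:26} may reduce them. We do not know whether a step size rule with the same convergence property exists for convex functionals that are only once continuously differentiable.

\begin{thebibliography}{99}
\bibitem{Agarwal:21} N.~Agarwal, S.~Goel, and C.~Zhang. Acceleration via fractal learning rate schedules. arXiv:2103.01338, 2021.
\bibitem{Altschuler:24} J.~M. Altschuler and P.~A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.
\bibitem{Du:17} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.
\bibitem{Glancy:12} S.~Glancy, E.~Knill, and M.~Girard. Gradient-based stopping rules for maximum-likelihood quantum-state tomography. arXiv:1205.4043, 2012.
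\bibitem{Goncalves:14} D.~S. Gon\c{c}alves, M.~A. Gomes-Ruggiero, and C.~Lavor. Global convergence of diluted iterations in maximum-likelihood quantum tomography. \emph{Quantum Inf. Comput.}, 14(11--12):966--980, 2014.
\bibitem{He:26} C.~He and X.~Jiang. Gradient descent achieves \(\mathcal{O}(\varepsilon^{-7/4})\) convergence. arXiv:2611.31917, 2026.
\bibitem{Hradil:04} Z.~Hradil, J.~\v{R}eh\'a\v{c}ek, J.~Fiur\'a\v{s}ek, and M.~Je\v{z}ek. Maximum-likelihood methods in quantum mechanics. In \emph{Quantum State Estimation}, pages 59--112. Springer, 2004.
\bibitem{Jin:17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. arXiv:1703.00887, 2017.
\bibitem{Lebedev:71} V.~I. Lebedev and S.~A. Finogenov. The order of choice of the iteration parameters in the cyclic \v{C}eby\v{s}ev iteration method. \emph{USSR Comput. Math. Math. Phys.}, 11(2):155--170, 1971.
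\bibitem{Li:23} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the \(O(\epsilon^{-7/4})\) complexity. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{Lin:21} C.-M. Lin, H.-C. Cheng, and Y.-H. Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. arXiv:2110.00747, 2021.
\bibitem{Liu:26} Y.~Liu, Z.~Zeng, and J.~Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.
\bibitem{Lvovsky:04} A.~I. Lvovsky. Iterative maximum-likelihood reconstruction in quantum homodyne tomography. \emph{J. Opt. B}, 6(6):S556, 2004.
\bibitem{Oberender:25} F.~Oberender. On spurious fixed points in iterative maximum likelihood reconstruction for quantum tomography. arXiv:2508.14549, 2025.
\bibitem{Rehacek:07} J.~\v{R}eh\'a\v{c}ek, Z.~Hradil, E.~Knill, and A.~I. Lvovsky. Diluted maximum-likelihood algorithm for quantum tomography. \emph{Phys. Rev. A}, 75(4):042108, 2007.
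\bibitem{Ru:26} S.~Ru, B.~Li, W.~Gao, and L.~Jiang. Generalized Reimpell--Werner iteration. arXiv:2609.40203, 2026.
\bibitem{Shang:17} J.~Shang, Z.~Zhang, and H.~K. Ng. Superfast maximum-likelihood reconstruction for quantum tomography. \emph{Phys. Rev. A}, 95(6):062336, 2017.
\bibitem{Young:53} D.~Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. Phys.}, 32:243--255, 1953.
\bibitem{Zhang:26} S.~Y. Zhang and G.~Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
\end{thebibliography}

\end{document}
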